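# The Best Random Embedding for Compute-Optimal Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power-law random features model, one-pass SGD has compute-optimal exponents that depend on the decay of the data and of the target. They were derived for Gaussian weights. We show that the law of the weights is a third parameter of the phase diagram, and we optimize over it, throughout the region above the high-dimensional line. Every symmetric finite-variance law gives the Gaussian exponents. Heavy-tailed and sparse weights give strictly better ones in both distortion-constrained phases, and they break the square-root rule for model size. A matching lower bound shows that sparse weights are optimal among all isotropic embeddings with i.i.d. rows of bounded scale. In the capacity-constrained phase, neither heavy tails nor feature normalization helps alone. Together they multiply the training-time exponent by $2/\mu$, where $\mu$ is the tail index. All results concern the random matrix itself, not a deterministic equivalent.

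## 1 Introduction

Training a model with $d$ parameters on $r$ samples costs about
$$\mathfrak f=r\times d \tag{1}$$
operations. A compute-optimal scaling law [2] gives the best model size, $d^\star=\mathfrak f^{\xi+o(1)}$, and the resulting loss, $\mathfrak f^{-\eta+o(1)}$. Raising $\eta$ saves a factor of compute that grows with the budget, so it matters which design choices can do so.

Paquette, Paquette, Xiao and Pennington [1] computed $\eta$ and $\xi$ for SGD on power-law random features (PLRF). They identified three bottlenecks: the capacity of the model, the noise of the optimizer, and the distortion of the features by the random embedding. Later work improved the exponents by replacing the optimizer. Here we ask about the other two bottlenecks: *are they the price of using a random embedding, or only of using a Gaussian one? Which random embedding scales best?*

**Main contributions.** We answer both questions for Phases Ia, II and III of [1], where the data covariance has finite trace.

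*New universality classes.* For i.i.d. weights with tail index $\mu$, we determine the loss for every training time and model size (Theorem 2.1). The distortion term, of order $1/d$ for Gaussian weights, becomes $d^{-2m}$ for an explicit $m\ge1/2$. In Phases II and III, $\eta$ is strictly increasing in $m$. Gaussian weights always have $\eta<1$, while sparse weights reach values arbitrarily close to $2$.

*The optimal embedding.* We prove a lower bound for every admissible embedding and every stable learning rate (Theorem 2.2). Sparse weights attain it. This identifies exactly how much distortion is unavoidable, and shows that the capacity term cannot be improved.

*Heavy tails make normalization effective.* Dividing each feature by its standard deviation leaves the Phase Ia exponents unchanged for finite-variance weights. For heavy-tailed weights it improves them (Theorem 2.3). On hard targets, SGD then approaches the rates of ridge regression at a cost of $O(d)$ per step.

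**Related work.** The model originates in [3], and its dynamics were studied in [1, 4]. For Gaussian weights, rigorous risk estimates appear in [5, 7], and we claim no novelty for that case. The Gaussian distortion term also appears for ridge regression in [6], under concentration assumptions that exclude heavy tails.

Other work changes the algorithm. Dimension-adapted momentum [8] and corner gradient descent [9] multiply the training-time exponent by at most $2$. SignSGD is analyzed in [10]. The authors of [8] report that Adam appears to scale like SGD on Gaussian PLRF, whereas sign descent does improve scaling in a Zipf bigram model with no embedding [12]. Sparsity in the data is studied in [11]. I am not aware of earlier work on how the law of the weights affects the PLRF exponents.

Stable weights were proposed for neural networks in [15] and for sketching in [14]. That rare large collisions can be preferable to many small ones on skewed data is familiar from hashing [13]. Our regularized covariance comparison is a truncated form of a standard one [16]. Lemma C.2, the main tool for the lower bound, starts from the Sylvester equation of eigenspace perturbation theory [19].

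### 1.1 Problem Setup: SGD on Power-law Random Features

**Assumption 1 (Data and labels).** Let $2\alpha>1$ and $\rho:=2\alpha+2\beta-1>0$. A sample has coordinates $x_j=j^{-\alpha}z_j$, $j\ge1$, with $z_j$ i.i.d. standard normal. Its label is $\langle x,b\rangle$, where $b_j=j^{-\beta}$.

The embedding $W$ has rows $W_j\in\mathbb R^d$. Put
$$\lambda_j=j^{-2\alpha},\quad D=\operatorname{diag}(\lambda_j),\quad g=D^{1/2}b,\quad V=D^{1/2}W,\quad H=VV^T.$$
The matrix $H$ is called $\hat K$ in [1]. The population loss of $\theta\in\mathbb R^d$ is $|V\theta-g|^2$.

**Definition 1.1 (Admissible embeddings).** $W$ is *admissible* if its rows are i.i.d., $W_1$ and $-W_1$ have the same law, and for some $C_0$ and $p>1/\alpha$ independent of $d$,
$$\mathbb E|W_1|^p\le C_0,\qquad \frac{I}{C_0d}\preceq\mathbb E\big[W_1W_1^T;\ |W_1|\le C_0\big]\preceq\frac{C_0^2I}{d}. \tag{2}$$

The law may otherwise depend on $d$ arbitrarily, and the entries of a row may be dependent. The first condition keeps the total feature variance bounded. For i.i.d. symmetric entries, the second says only that the rows do not vanish.

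We study three admissible families with i.i.d. symmetric entries. Here $X_{ja}$ are copies of a fixed variable $X$.

- **Finite variance:** $W_{ja}=d^{-1/2}X_{ja}$ with $\mathbb EX^2=1$. Set $\mu=2$.
- **Heavy-tailed:** $W_{ja}=d^{-1/\mu}X_{ja}$ with $\Pr(|X|>t)\asymp t^{-\mu}$ for $t\ge1$, and $1/\alpha<\mu<2$. For smaller $\mu$ the features have infinite variance.
- **Sparse:** $W_{ja}=\pm q^{-1/2}$ with probability $q/(2d)$ each and $0$ otherwise, where $q=\lceil\log^2d\rceil$. Set $\mu=1/\alpha$.

**Algorithmic set-up.** From $\theta_0=0$, with a fresh sample at each step, we run
$$\theta_{r+1}=\theta_r-\gamma\,W^Tx\,\big(\langle W^Tx,\theta_r\rangle-\langle x,b\rangle\big).$$
We write $\mathscr P(r)=\mathbb E\big[|V\theta_r-g|^2\mid W\big]$.

**Main goal.** We seek the size of $\mathscr P(r)$ for a typical draw of $W$. We then optimize it over allocations $d=\mathfrak f^{\xi+o(1)}$, $0<\xi\le1$, and over the law of $W$.

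**Notation.** The symbols $\lesssim$ and $\asymp$ hide constants independent of $r$ and $d$. "W.h.p." means with probability tending to $1$ as $d\to\infty$, along an arbitrary sequence $r=r_d\ge1$. We write $U\prec U'$ if, for every $\varepsilon>0$, $U\le d^\varepsilon U'$ w.h.p. We write $U\approx U'$ if also $U'\prec U$. The eigenvalues of $H$ are $h_1\ge h_2\ge\cdots$, and $\Pi_y=\mathbf 1\{H\le y\}$.

## 2 Learning Dynamics of SGD

For every fixed $W$, the loss solves the Volterra equation of [1]:
$$\mathscr P(r)=\mathscr F(r)+\sum_{s<r}\mathscr K(r-1-s)\mathscr P(s). \tag{3}$$
Here $\mathscr F(r)=\langle g,A^rg\rangle$ and $\mathscr K(r)=\gamma^2\operatorname{Tr}(H^2A^r)$, with $A=I-2\gamma H+2\gamma^2H^2$. The stability condition $\sum_r\mathscr K(r)<1$ implies $\gamma\operatorname{Tr}H<2$.

For $1/2\le m\le\alpha$, define
$$\mathscr L_m(r,d)=\underbrace{r^{-\rho/(2\alpha)}}_{\text{aligned features}}+\underbrace{r^{-1+m/\alpha}d^{-2m}}_{\text{distortion}}+\underbrace{d^{-\min\{\rho,2\alpha\}}}_{\text{capacity}}+\underbrace{r^{-2+1/(2\alpha)}}_{\text{SGD noise}}.$$
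The scaling law of [1] is $\mathscr L_{1/2}$. In terms of the number of learned modes, $k=\min\{r^{1/(2\alpha)},d\}$,
$$\mathscr L_m\asymp k^{-\rho}+k^{-2\alpha}(k/d)^{2m}+k^{1-4\alpha}. \tag{4}$$

**Theorem 2.1 (Scaling law for general weights).** Let $W$ belong to one of the three families, and let $\gamma=\tilde\gamma/\operatorname{Tr}H$ with $\tilde\gamma\in(0,1/2]$ fixed. Then
$$\mathscr P(r)\approx\mathscr L_m(r,d),\qquad m=\max\big\{\tfrac12,\ \min\{\tfrac1\mu,\beta\}\big\}.$$

**Theorem 2.2 (Optimality).** For every admissible embedding,
$$\inf_{0<\gamma\le2/\operatorname{Tr}H}\mathscr P(r)\succ\mathscr L_{m^\star}(r,d),\qquad m^\star=\max\big\{\tfrac12,\ \min\{\alpha,\beta\}\big\}.$$

By Theorem 2.1, sparse weights attain this bound for all $r$ and all $(\alpha,\beta)$ in Assumption 1.

Now let $\sigma_a^2=\sum_j\lambda_jX_{ja}^2$. The *normalized* embedding has entries $X_{ja}/(\sigma_a\sqrt d)$, so all features have variance $1/d$. Running SGD on it is the same as preconditioning the original SGD by the inverse diagonal of the Hessian.

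**Theorem 2.3 (Normalized features).** Take finite-variance or heavy-tailed weights, normalize them, and fix $\gamma\in(0,1/2]$. If $\rho\le\alpha\mu$, then
$$\mathscr P(r)\approx r^{-\rho/(\alpha\mu)}+\big(r\,d^{2/\mu-1}\big)^{-\rho/(2\alpha)}+d^{-\rho}.$$

### 2.1 Forcing function and kernel function

We explain informally why only one term in Theorem 2.1 depends on the weights. Every admissible embedding has $h_n\approx n^{-2\alpha}$ until $n$ is nearly $d$. This fixes the kernel and the number of learned modes.

To learn mode $j$, gradient descent moves along $W_j$. This leaks an amount $\langle W_i,W_j\rangle$ into each unlearned mode $i$, so the distortion is roughly
$$\sum_{j\le k<i}\lambda_i\,b_j^2\,\langle W_i,W_j\rangle^2.$$
The mean squared overlap of i.i.d. unit vectors in $\mathbb R^d$ is at least $1/d$ [20]. For Gaussian rows, the sum is close to its mean. For heavy-tailed rows, the mean is carried by rare pairs, and the leading modes typically avoid them. Their contribution falls to $k^{-2\alpha}(k/d)^{2/\mu}$.

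The gain has a limit. Among the first $d/k$ modes, the total squared overlap with the next $k$ unlearned modes is at least of order one. This costs $k^{-2\alpha}(k/d)^{2\beta}$ for every admissible embedding.

## 3 The Phases

As in [1], Phase Ia is $\beta\le1/2$, Phase II is $1/2<\beta<\alpha$, and Phase III is $\beta\ge\alpha$.

### 3.1 Compute-optimal Curves

**Corollary 3.1.** In the setting of Theorem 2.1, let $\beta>1/2$ and $\tau=\min\{\rho,4\alpha-1\}$. Then
$$\eta=\frac{2m\tau}{\tau-2\alpha+2m(1+2\alpha)},\qquad \xi=\frac{\tau-2\alpha+2m}{\tau-2\alpha+2m(1+2\alpha)}.$$
The extreme cases, and the exponents in Phase Ia, are as follows. The normalized rows assume $\rho\le\alpha\mu$.

| Phase | Embedding | $\eta$ | $\xi$ |
|---|---|---|---|
| Ia | finite variance, and best admissible | $\frac{\rho}{2\alpha+1}$ | $\frac1{2\alpha+1}$ |
| Ia | normalized, $1\le\mu\le2$ | $\frac{\rho}{2\alpha+2-2/\mu}$ | $\frac1{2\alpha+2-2/\mu}$ |
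| Ia | normalized, $\mu\le1$ | $\frac{\rho}{2\alpha\mu}$ | $\frac12$ |
| II | finite variance | $\frac{\rho}{\rho+1}$ | $\frac{\beta}{\alpha+\beta}$ |
| II | best admissible | $\frac{2\beta\rho}{4\alpha\beta+4\beta-1}$ | $\frac{4\beta-1}{4\alpha\beta+4\beta-1}$ |
| III | finite variance | $\frac{4\alpha-1}{4\alpha}$ | $\frac12$ |
| III | best admissible | $\frac{2\alpha(4\alpha-1)}{4\alpha^2+4\alpha-1}$ | $\frac{4\alpha-1}{4\alpha^2+4\alpha-1}$ |

**Phase Ia. Improved by heavy tails with normalization.** For every $\beta<1/2$, some $\mu<2$ satisfies the hypotheses of Theorem 2.3 and strictly raises $\eta$. The training-time exponent gains a factor $2/\mu$, which exceeds $2$ when the tails are heavier than Cauchy. If $\rho\le1$, letting $\mu\downarrow1/\alpha$ gives the rate $r^{-\rho}+d^{-\rho}$ of tuned ridge regression [6], and $\eta\to\rho/2$.

**Phase II. Distortion reduced.** Heavier tails help until $\mu=1/\beta$. Beyond that point the unavoidable distortion dominates, and every $\mu\in(1/\alpha,1/\beta]$ is optimal.

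**Phase III. Distortion removed.** With sparse weights the distortion merges into the capacity term. The allocation $d^\star=\mathfrak f^{1/2}$ holds for finite-variance weights, but $\xi<1/2$ for both other families. At $\alpha=\beta=2$, $\eta$ is $7/8$ for Gaussian weights, $14/13$ for Cauchy weights and $28/23$ for sparse weights.

**Other observations.** The gains are for a typical $W$, not for the average over $W$. They use the fact that the entries of $W$ are independent in the eigenbasis of the data, as in the model of [1]. We claim nothing for rotated data. We also do not treat $2\alpha\le1$, anisotropic row laws in Theorem 2.2, or $\rho>\alpha\mu$ in Theorem 2.3.

**Conclusion.** The capacity bottleneck of PLRF is common to all admissible embeddings. The size of the distortion bottleneck, the square-root allocation, and the benefit of diagonal preconditioning all depend on the law of the weights.

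# Supplementary material

**Outline.** Section A reduces the loss to spectral quantities, and Section B studies the spectrum of $H$. Section C bounds the forcing function from both sides. Section D treats the kernel and proves Theorems 2.1 and 2.2. Section E proves Theorem 2.3, and Section F proves Corollary 3.1.

## A Analysis of the Volterra Equation

The residual $u_r=V\theta_r-g$ obeys $u_{r+1}=u_r-\gamma\langle z,u_r\rangle Hz$. For a unit eigenvector $e$ of $H$ with eigenvalue $h$, Wick's formula gives, conditionally on $W$,
$$\mathbb E\langle e,u_{r+1}\rangle^2=(1-2\gamma h+2\gamma^2h^2)\,\mathbb E\langle e,u_r\rangle^2+\gamma^2h^2\mathscr P(r).$$
Solving this recursion and summing over an eigenbasis yields (3).

**Lemma A.1 (Upper bound).** Let $\gamma\operatorname{Tr}H\le1/2$, $\nu\in(0,1]$ and $T=(I+\gamma rH)^{-1}$. Then
$$\mathscr P(r)\lesssim|Tg|^2+\operatorname{Tr}\big((\gamma H)^\nu\big)\,r^{\nu-1}\langle g,Tg\rangle.$$
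In particular, taking $\nu=1$, $\mathscr P(r)\lesssim\langle g,Tg\rangle$.

*Proof.* We have $0\preceq A\preceq I-\gamma H$. Hence $K(n):=\mathscr K(n-1)$ satisfies $\sum_{n\ge1}K(n)\le1/2$ and $K(n)\le Bn^{\nu-2}$, where $B\lesssim\operatorname{Tr}((\gamma H)^\nu)$.

Among $l$ positive integers summing to $n$, one is at least $n/l$. Therefore $K^{*l}(n)\le l\,2^{1-l}B(n/l)^{\nu-2}$. So $R=\sum_{l\ge1}K^{*l}$ has total mass at most $1$, and $R(n)\lesssim Bn^{\nu-2}$.

Split the convolution in $\mathscr P=\mathscr F+R*\mathscr F$ at $r/2$. Since $\mathscr F$ is nonincreasing,
$$\mathscr P(r)\lesssim\mathscr F(\lfloor r/2\rfloor)+Br^{\nu-2}\sum_{s<r}\mathscr F(s).$$
Finally, $A^{\lfloor r/2\rfloor}\preceq CT^2$ and $\sum_{s<r}A^s\preceq CrT$. ∎

**Lemma A.2 (Lower bound).** For any $\gamma>0$, if $\gamma ry\le1/4$ and $s\le r$, then
$$\mathscr P(s)\ge\mathscr F(s)\ge\tfrac12|\Pi_yg|^2,\qquad\mathscr K(s)\ge\tfrac12\gamma^2\operatorname{Tr}(H^2\Pi_y).$$

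*Proof.* Always $A\succeq0$. On the range of $\Pi_y$, $A^s\succeq(1-2\gamma y)^s\ge1/2$. ∎

## B Spectrum of $H$

We use Bernstein's inequality with intrinsic dimension [17]. Let $v_a$ be finitely many independent vectors in a Hilbert space, with $|v_a|^2\le B$ and $\Sigma=\sum_a\mathbb Ev_av_a^T\preceq I$. Then
$$\Pr\Big(\Big\|\sum_av_av_a^T-\Sigma\Big\|\ge t\Big)\le C(1+\operatorname{Tr}\Sigma)\exp\Big(-\frac{ct^2}{B(1+t)}\Big). \tag{5}$$

In the first two families, $\mathbb E\min\{1,cX^2\}\lesssim c^{\mu/2}$ for all $c>0$. Subadditivity of $\min\{1,\cdot\}$ gives the first bound below, and the assumptions on $X$ give the second:
$$\Pr\Big(\sum_jc_jX_j^2>1\Big)\lesssim\sum_jc_j^{\mu/2},\qquad\mathbb E[X^2;|X|\le t]\gtrsim t^{2-\mu}\quad(t\ge t_0). \tag{6}$$
Sparse entries obey the first bound with $X=\sqrt d\,W_{11}$ and $\mu$ replaced by $2$.

All three families are admissible. Indeed, $\Pr(|W_1|>t)\lesssim t^{-\mu}$ for heavy-tailed weights, and $\mathbb E|W_1|^2=1$ otherwise. In each case $\Pr(|W_1|\ge1/2)\gtrsim1$, and the matrix in (2) is scalar by symmetry.

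**Lemma B.1 (Eigenvalues).** Let $W$ be admissible, and fix $\varepsilon>0$ and $1/(2\alpha)<\nu\le\min\{1,p/2\}$. Then
$$\operatorname{Tr}H^\nu\le\sum_jH_{jj}^\nu\prec1,\quad\operatorname{Tr}H\approx1,\quad\max_nn^{2\alpha}h_n\prec1,\quad\min_{n\le d^{1-\varepsilon}}n^{2\alpha}h_n\succ1.$$

*Proof.* The first inequality is Jensen's, and $\mathbb E\sum_jH_{jj}^\nu=\mathbb E|W_1|^{2\nu}\sum_j\lambda_j^\nu\lesssim1$. This gives $\operatorname{Tr}H\prec1$. Conversely, w.h.p. some $j\le\log d$ has $|W_j|\gtrsim1$, so $\operatorname{Tr}H\succ1$.

Next, $h_n\le(\operatorname{Tr}H^\nu/n)^{1/\nu}$, and $h_n=0$ for $n>d$. Letting $\nu\downarrow1/(2\alpha)$ gives the third claim.

For the last claim, let $N\in[\log^2d,d]$ be a power of two. Let $G$ be the Gram matrix of the vectors $W_j\mathbf 1\{|W_j|\le C_0\}$, $j\le N$. By Hoeffding's inequality, $\operatorname{Tr}G\ge cN$ with probability at least $1-e^{-c'N}$. By (2), $\mathbb E\operatorname{Tr}G^2\lesssim N+N^2/d\lesssim N$. So w.h.p., for all such $N$ at once, $\operatorname{Tr}G\ge cN$ and $\operatorname{Tr}G^2\le N\log^2d$.

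The eigenvalues of $G$ above $c/2$ carry half its trace. By Cauchy–Schwarz there are $\gtrsim N/\log^2d$ of them. Since $V^TV\succeq\lambda_N\sum_{j\le N}W_jW_j^T$, that many eigenvalues of $H$ are $\gtrsim\lambda_N$. Take $N\asymp n\log^2d$. ∎

**Lemma B.2 (Comparison by truncation).** Let $u_1,\dots,u_d\in\ell^2$ be i.i.d., with a law invariant under sign changes of coordinates. Let $L=\operatorname{diag}(L_j)\succeq0$, $\lambda>0$ and $\tilde u_a=(L+\lambda)^{-1/2}u_a$. Suppose $0<\kappa\le1/2$, $\delta^2\lesssim\kappa/\log^2d$, and
$$d\,\mathbb E\big[(\tilde u_1)_j^2;\ |\tilde u_1|\le\delta\big]\ge\kappa\quad\text{whenever }L_j\ge\lambda.$$
Then w.h.p. $\sum_au_au_a^T+\lambda\succeq\frac\kappa2(L+\lambda)$.

*Proof.* The operator
$$S=d\,\mathbb E[\tilde u_1\tilde u_1^T;|\tilde u_1|\le\delta]+\lambda(L+\lambda)^{-1}$$
is diagonal by symmetry, so $S\succeq\kappa I$. Apply (5) to $v_a=S^{-1/2}\tilde u_a\mathbf 1\{|\tilde u_a|\le\delta\}$, with $B=\delta^2/\kappa$, $\operatorname{Tr}\Sigma\le dB$ and $t=1/2$. Restoring the discarded positive terms, we get w.h.p.
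$$\sum_a\tilde u_a\tilde u_a^T+\lambda(L+\lambda)^{-1}\succeq S/2.$$
Conjugate by $(L+\lambda)^{1/2}$. ∎

**Corollary B.3.** For the three families, let $1\le k\le d^{1-\varepsilon}$ be an integer and $\lambda=\lambda_k$. Then w.h.p. $H+\lambda\succeq(\log d)^{-C}(D+\lambda)$. Moreover $\min_{j\le k}|W_j|^2\succ1$.

*Proof.* Let $\bar\mu=\mu$ for heavy-tailed weights and $\bar\mu=2$ otherwise. Apply Lemma B.2 to the columns of $V$, with $L=D$ and $\delta=2(\log d)^{-2/\bar\mu}$. Here $(\tilde u_1)_j^2=\omega_jW_{j1}^2$, where
$$\omega_j=\frac{\lambda_j}{\lambda_j+\lambda},\qquad\sum_j\omega_j^\nu\lesssim k\quad\text{for each }\nu>\frac1{2\alpha}. \tag{7}$$
By (6), $\Pr(|\tilde u_1|^2>\delta^2/2)\lesssim k\log^2d/d\to0$. For $j\le k$, independence of the entries therefore gives
$$d\,\mathbb E[(\tilde u_1)_j^2;|\tilde u_1|\le\delta]\gtrsim d\,\mathbb E[W_{11}^2;|W_{11}|\le\delta/2]\gtrsim\delta^{2-\bar\mu}.$$
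So $\kappa=c\delta^{2-\bar\mu}$ meets the hypotheses.

For the second claim, apply the first with $\lfloor d^{1-\varepsilon/2}\rfloor$ in place of $k$, and read off the diagonal entries $j\le k$. ∎

## C Approximation of the forcing function

### C.1 Upper bound

**Proposition C.1.** In the setting of Corollary B.3, let $T_\lambda=\lambda(H+\lambda)^{-1}$. Then
$$|T_\lambda g|^2\prec k^{-\rho}+\lambda^2+\lambda(k/d)^{2m}.$$

*Proof.* We have $\|T_\lambda H\|\le\lambda$ and $\|T_\lambda V\|^2\le\lambda$. By Corollary B.3, simultaneously for all $v$,
$$|T_\lambda v|^2\le\langle v,T_\lambda v\rangle\prec\lambda\sum_i\frac{v_i^2}{\lambda_i+\lambda}. \tag{8}$$

*Step 1: decomposing the target.* For $j\le k$, let $G_j=|W_j|^2$ and $Y_{ja}=\sum_{i\ne j}\omega_iW_{ia}^2$. Split $W_j/G_j=\phi_j+\psi_j$, where $\phi_j$ keeps the coordinates $a$ with $Y_{ja}\le1$ and $\psi_j$ keeps the rest. Put
$$w=\sum_{j\le k}\frac{b_je_j}{\sqrt{\lambda_j}\,G_j},\qquad v=g-V\sum_{j\le k}b_j\phi_j.$$
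Since $He_j=\sqrt{\lambda_j}\,VW_j$, we have $g=Hw-V\sum_{j\le k}b_j\psi_j+v$.

Let $\pi_i=\langle W_i,\psi_i\rangle\in[0,1]$ for $i\le k$, and $\pi_i=1$ for $i>k$. Then
$$v_i=g_i\pi_i-\sqrt{\lambda_i}\sum_{j\le k,\,j\ne i}b_j\langle W_i,\phi_j\rangle.$$
Also $\lambda^2|w|^2\prec\lambda^2\sum_{j\le k}j^{2\alpha-2\beta}\prec\lambda^2+k^{-\rho}$, and $\sum_{i>k}g_i^2\lesssim k^{-\rho}$. Hence $|T_\lambda g|^2\prec\lambda^2+k^{-\rho}+\lambda\Delta$, where
$$\Delta=\Big|\sum_{j\le k}b_j\psi_j\Big|^2+\sum_{j\le k}b_j^2\pi_j+\sum_i\omega_i\Big(\sum_{j\le k,\,j\ne i}b_j\langle W_i,\phi_j\rangle\Big)^2.$$

*Step 2: averaging over signs.* Given the absolute values of the entries of $W$, all cross terms in $\Delta$ have mean zero. The conditional mean of $\Delta$ is thus
$$\sum_{j\le k}\sum_ab_j^2\frac{W_{ja}^2}{G_j}\Big[(1+G_j^{-1})\mathbf 1\{Y_{ja}>1\}+G_j^{-1}Y_{ja}\mathbf 1\{Y_{ja}\le1\}\Big].$$
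Use $W_{ja}^2\le G_j$, $\min_{j\le k}G_j\succ1$ and Markov's inequality to get
$$\Delta\prec Z:=\sum_{j\le k}\sum_ab_j^2\min\{1,W_{ja}^2\}\min\{1,Y_{ja}\}.$$

*Step 3: a fractional moment.* Let $s=1$ or $\mu/2<s<1$. For $0<\omega\le1$,
$$d\,\mathbb E\big[\min\{1,\omega W_{11}^2\}^s\big]\le d^{o(1)}\omega^\nu.$$
Here $\nu=\mu/2$ for the first two families, by (6) or by integrating the tail, and $\nu=s$ for sparse weights. In each case $\nu>1/(2\alpha)$. Since $W_{ja}$ and $Y_{ja}$ are independent, subadditivity and (7) give
$$\mathbb EZ^s\le d^{o(1)}\,\frac kd\sum_{j\le k}j^{-2\beta s}.$$

If $m>1/2$, take $s\in(1/(2m),1)$. Then $s>\mu/2$ and $2\beta s>1$, so $Z\prec(k/d)^{1/s}$. Now let $s\downarrow1/(2m)$. If $m=1/2$, take $s=1$, which gives $\lambda Z\prec\lambda k/d+k^{-\rho}$. ∎

### C.2 Lower bound

The next lemma is deterministic. It says that coordinates coupled to the low spectrum of a minor must have mass on the low spectrum of the whole matrix. No spectral gap is needed, because all terms of the perturbation series have the same sign.

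**Lemma C.2.** Let $J$ be a finite set of indices with $H_{JJ}\ne0$, and let $B_J=\sum_{i\notin J}\lambda_iW_iW_i^T$. For $y>0$,
$$\sum_{j\in J}(\Pi_y)_{jj}\ge\min\Bigg\{\frac12,\ \frac{\sum_{j\in J}\lambda_j\,W_j^TB_J\mathbf 1\{B_J\le y\}W_j}{16\,\|H_{JJ}\|^2}\Bigg\}.$$

*Proof.* Let $E:\mathbb R^J\to\ell^2$ be the coordinate inclusion. Let $H'=H_{J^cJ^c}$ and $U=H_{J^cJ}$, extended by zeros. Put $\Phi=\mathbf 1\{H'\le y\}U$ and $Q=I-\Pi_y$. Since $H=VV^T$, the numerator in the statement is $\|\Phi\|_F^2$.

For $\varphi$ supported on $J^c$, we have $H\varphi=H'\varphi+EU^T\varphi$. Therefore
$$Q\varphi=H^{-1}Q\,(H'\varphi+EU^T\varphi).$$
As $H$ has finite rank, $y\|H^{-1}Q\|<1$. Iterating on the columns of $\Phi$ gives the convergent series
$$Q\Phi=\sum_{n\ge0}H^{-n-1}QE\,U^TH'^{\,n}\Phi.$$

The matrices $M_n=E^TH^{-n-1}QE$ and $N_n=U^TH'^{\,n}\Phi$ are positive semidefinite. Using $E^T\Phi=0$,
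$$\|\Pi_yE\|_F\|\Phi\|_F\ge-\operatorname{Tr}(E^T\Pi_y\Phi)=\operatorname{Tr}(E^TQ\Phi)=\sum_{n\ge0}\operatorname{Tr}(M_nN_n)\ge\operatorname{Tr}(M_0N_0).$$

Suppose $\|\Pi_yE\|_F^2\le1/2$, since otherwise we are done. For a unit vector $c$, Cauchy–Schwarz gives
$$\tfrac14\le|QEc|^4\le(c^TM_0c)(c^TH_{JJ}c).$$
So $M_0\succeq I/(4\|H_{JJ}\|)$. Since $\operatorname{Tr}N_0=\|\Phi\|_F^2$, we obtain $\|\Pi_yE\|_F\ge\|\Phi\|_F/(4\|H_{JJ}\|)$. ∎

**Lemma C.3 (Random signs).** Let $v_j$ be square-summable vectors in a Hilbert space, and let $\epsilon_j$ be independent uniform signs. Suppose $n$ disjoint index sets each have $\sum|v_j|^2\ge t$. Then
$$\Pr\Big(\Big|\sum_j\epsilon_jv_j\Big|^2<t/2\Big)\lesssim n^{-1/2}.$$

*Proof.* The signed sum $S$ over one set has $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2$. By Paley–Zygmund, $|S|^2\ge t/2$ with probability at least $1/12$, independently across the sets.

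Multiply each set's sum by a fresh sign, and condition on everything else. Kleitman's theorem [18] states that a random signed sum of $n'$ vectors of norm at least $R$ lies in a given open ball of radius $R$ with probability at most $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}$. Apply it with $R^2=t/2$, and average over $n'$. ∎

We record two consequences, valid whenever the law of $W$ is invariant under sign changes of rows. In that case $|\Pi_yg|$ has the law of $|\sum_j\epsilon_jg_j\Pi_ye_j|$, with signs independent of $W$. Let $y$, $t$ and $N\ge1$ be deterministic.

**(S1)** If $J_1,J_2,\dots$ are disjoint and $\sum_{j\in J_l}g_j^2(\Pi_y)_{jj}\succ t$ for each fixed $l$, then $|\Pi_yg|^2\succ t$. To see this, apply Lemma C.3 to the first $n$ sets, and let $d\to\infty$ and then $n\to\infty$.

**(S2)** If w.h.p. at most $N$ eigenvalues of $H$ exceed $y$, then $|\Pi_yg|^2\succ N^{-\rho}$. Indeed, each block $J_l=(2lN,2(l+1)N]$ has $\sum_{j\in J_l}(\Pi_y)_{jj}\ge N$, so (S1) applies.

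**Proposition C.4.** Let $W$ be admissible, $\varepsilon>0$ small, $y=d^{-\varepsilon}/r$ and $k=\min\{r^{1/(2\alpha)},d\}$. Then, with $C=C(\alpha,\beta)$,
$$|\Pi_yg|^2\succ d^{-C\varepsilon}\big(k^{-\rho}+k^{-2\alpha}(k/d)^{2m^\star}\big).$$
For the three families, $m^\star$ may be replaced by $m$.

*Proof.* Put $N=\lceil kd^\varepsilon\rceil$. By Lemma B.1 and $2\alpha>1$, we have $h_N\le y$ w.h.p.

*Step 1: unlearned modes.* By (S2), $|\Pi_yg|^2\succ N^{-\rho}$.

*Step 2: capacity.* Fix $j$ and let $M=\lceil d\log d\rceil$. Let $P$ be the projection in $\mathbb R^M$ onto the column space of the first $M$ rows of $W$. Then
$$(\Pi_y)_{jj}\ge(\Pi_0)_{jj}=\frac1{\lambda_j}\min_\theta\sum_i\lambda_i\big(\langle W_i,\theta\rangle-\delta_{ij}\big)^2\ge\frac{\lambda_M}{\lambda_j}(1-P_{jj}).$$
The rows are exchangeable, so $\mathbb EP_{jj}\le d/M\to0$. By (S1), $|\Pi_yg|^2\succ d^{-2\alpha}$.

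These two steps prove the proposition if $k>d^{1-3\varepsilon}$ or $\beta\le1/2$. Assume from now on that neither holds.

*Step 3: a spectral window.* For $|J|\le N$, let $Q_J$ project onto the eigenvectors of $B_J$ with indices $N+1,\dots,2N$. It depends only on the rows outside $J$. By interlacing, the corresponding eigenvalues lie in $[h_{3N},h_N]$. So w.h.p., for all such $J$,
$$B_J\mathbf 1\{B_J\le y\}\succeq h_{3N}Q_J,\qquad\text{and}\qquad h_{3N}\succ N^{-2\alpha}. \tag{9}$$

*Step 4: unavoidable distortion.* If $\beta\ge\alpha$, the term with $m^\star$ equals $d^{-2\alpha}$, and Step 2 covers it. Let $\beta<\alpha$ and $n=\lceil d/k\rceil$. If $n>k$, then $k^{-2\alpha}(k/d)^{2\beta}\lesssim k^{-\rho}$, and Step 1 covers it.

Otherwise, fix $l\ge1$ and take
$$J=\{j\in(ln,(l+1)n]:\ |W_j|\le C_0\}.$$
As $n\to\infty$, w.h.p. $|J|\asymp n$. Condition on $J$ and on the rows outside it. The rows in $J$ are then i.i.d. and bounded, with covariance comparable to $I/d$.

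By (5), $\|H_{JJ}\|\prec\lambda_n$. The sum $\sum_{j\in J}|Q_JW_j|^2$ has bounded independent terms and mean $\gtrsim nN/d\ge d^\varepsilon$, so it exceeds $1$ w.h.p. Lemma C.2 and (9) give $\sum_{j\in J}(\Pi_y)_{jj}\succ N^{-2\alpha}/\lambda_n$.

On $J$ we have $g_j^2\asymp\lambda_nn^{-2\beta}$. By (S1), $|\Pi_yg|^2\succ N^{-2\alpha}(k/d)^{2\beta}$. This proves the general claim, and with it the sparse case.

*Step 5: distortion of the leading modes.* For the first two families, fix $j$, and put $Q=Q_{\{j\}}$ and $t=(k/d)^{2/\mu}$. Since $0\le Q_{aa}\le1$ and $\operatorname{Tr}Q=N$,
$$\sum_a\mathbb E\big[\min\{1,Q_{aa}W_{ja}^2/t\}\mid Q\big]\ge N\,\mathbb E\min\{1,X^2k^{-2/\mu}\}\gtrsim N/k\to\infty.$$
Given $Q$, the summands are independent and bounded, so their sum diverges in probability.

Grouping the indices $a$ greedily gives a diverging number of disjoint sets on which $\sum|W_{ja}Qe_a|^2\ge t$. Apply Lemma C.3 to the signs of the entries of $W_j$. It shows that $|QW_j|^2\ge t/2$ w.h.p.

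Since $H_{jj}\prec1$, Lemma C.2, (9) and (S1) yield $|\Pi_yg|^2\succ N^{-2\alpha}(k/d)^{2/\mu}$. Together with Step 4, this is the claim for $m=\min\{1/\mu,\beta\}$. ∎

## D Estimation of the kernel function and proofs of the scaling laws

**Proposition D.1 (SGD noise).** Let $W$ be admissible and $r^{1/(2\alpha)}\le d^{1-3\varepsilon}$. Uniformly in $0<\gamma\le2/\operatorname{Tr}H$,
$$\mathscr P(r)\succ d^{-C\varepsilon}r^{-2+1/(2\alpha)}.$$

*Proof.* If $4\gamma rh_1\le1$, Lemma A.2 gives $\mathscr P(r)\ge|g|^2/2$. Otherwise $\gamma r\succ1$, and the same lemma gives
$$\sum_{s<r}\mathscr P(s)\ge\frac{|g|^2}{8\gamma h_1}\succ\frac1\gamma.$$

Let $N=\lceil(\gamma r)^{1/(2\alpha)}d^\varepsilon\rceil$. Since $\gamma\prec1$, w.h.p. $2N\le d^{1-\varepsilon}$. By Lemma B.1, the eigenvalues $h_N,\dots,h_{2N}$ are at most $1/(4\gamma r)$ and are $\succ N^{-2\alpha}$. Lemma A.2 then gives $\min_{s\le r}\mathscr K(s)\succ\gamma^2N^{1-4\alpha}$. By (3),
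$$\mathscr P(r)\succ\gamma N^{1-4\alpha}\succ d^{-C\varepsilon}\gamma^{-1+1/(2\alpha)}r^{-2+1/(2\alpha)}.$$
The exponent of $\gamma$ is negative and $\gamma\prec1$, which proves the claim. ∎

*Proof of Theorem 2.2.* W.h.p. every allowed $\gamma$ is at most $d^\varepsilon/4$. So Lemma A.2 and Proposition C.4 give the first two terms of (4), up to a factor $d^{-C\varepsilon}$. Proposition D.1 gives the third when $k\le d^{1-3\varepsilon}$. For larger $k$, the third term is at most $k^{-2\alpha}\le d^{-2\alpha+C\varepsilon}$, while the second is at least $d^{-2\alpha}$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.1.* The lower bound is proved in the same way, using $m$ in Proposition C.4.

For the upper bound, let $k=\lfloor\min\{r^{1/(2\alpha)},d^{1-\varepsilon}\}\rfloor$ and $\lambda=\lambda_k\ge1/r$. Since $\gamma\approx1$, we may replace $T$ by $T_\lambda$ in Lemma A.1 at the cost of a factor $\prec1$. By (8), $\langle g,T_\lambda g\rangle\prec\lambda+k^{-\rho}$. Lemma B.1 and Proposition C.1 now give
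$$\mathscr P(r)\prec k^{-\rho}+\lambda(k/d)^{2m}+\lambda^{2-\nu}.$$
Let $\nu\downarrow1/(2\alpha)$ and $\varepsilon\downarrow0$ to obtain (4). ∎

## E Normalized features

*Proof of Theorem 2.3.* Now $H=\sum_au_au_a^T$ with $(u_a)_j=\sqrt{\lambda_j}\,X_{ja}/(\sigma_a\sqrt d)$, and $\operatorname{Tr}H=1$. We must show that $\mathscr P(r)\approx k^{-\rho}$, where
$$k=\min\big\{r^{1/(\alpha\mu)},\ (rd^{2/\mu-1})^{1/(2\alpha)},\ d\big\}.$$

*Lower bound.* W.h.p. every column has an entry $|X_{ja}|\gtrsim1$ with $j\le\log^2d$. Hence $\min_a\sigma_a\succ1$. Writing $W_j$ for the rows before normalization, we have, simultaneously in $j$,
$$H_{jj}\prec\frac1d\sum_a\min\{1,\lambda_jX_{ja}^2\}\qquad\text{and}\qquad H_{jj}\prec d^{2/\mu-1}\lambda_j|W_j|^2.$$

Let $y=1/(4\gamma r)$. By Jensen's inequality, at most $\sum_j\min\{1,H_{jj}/y\}$ eigenvalues exceed $y$. We bound this count in three ways.

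- The first estimate of $H_{jj}$ has mean $\lesssim j^{-\alpha\mu}$, so the count is $\prec r^{1/(\alpha\mu)}$.
- The second estimate and Lemma B.1 show that it is $\prec(rd^{2/\mu-1})^\nu$, for $\nu$ arbitrarily close to $1/(2\alpha)$.
- It is at most $d$.

So the count is $\prec k$. Sign changes of rows preserve each $\sigma_a$, so (S2) and Lemma A.2 give $\mathscr P(r)\succ k^{-\rho}$.

*Upper bound.* Put $n=\lfloor\min\{k,d^{1-\varepsilon}\}\rfloor$, $d_0=d/\log^2d$, and
$$t_j=\min\{j^\alpha,d_0^{1/\mu}\},\qquad L_j=\lambda_jt_j^{2-\mu}=\min\{j^{-\alpha\mu},\lambda_jd_0^{2/\mu-1}\},\qquad\lambda=L_n.$$
By the definition of $k$, $\lambda\succ1/r$.

We verify the hypothesis of Lemma B.2, dropping the column index. We have $\tilde u_j^2=c_jX_j^2/\sigma^2$, where $c_j=\lambda_j/(d(L_j+\lambda))$. For $j\le n$, $c_j\asymp t_j^{\mu-2}/d$ and $t_j\ge j^{1/\mu}$. For $j>n$, $c_j\lesssim c_n\lambda_j/\lambda_n$. Since $\alpha\mu>1$, it follows that
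$$\sum_jc_j^{\mu/2}\lesssim(n/d)^{\mu/2}\le d^{-\varepsilon\mu/2}.$$

Fix $j\le n$. By (6), for suitable $c,C>0$ the event
$$c\le\sum_{i\ne j}\lambda_iX_i^2\le C,\qquad\sum_{i\ne j}c_iX_i^2\le\log^{-2}d$$
has probability bounded below, uniformly in $j$. It is independent of $X_j$.

If also $|X_j|\le t_0t_j$, with $t_0$ from (6), then $\sigma\asymp1$ because $\lambda_jt_j^2\le1$. In addition $c_jX_j^2\lesssim t_j^\mu/d\le\log^{-2}d$. Thus $|\tilde u|\le\delta:=C'/\log d$, and
$$d\,\mathbb E[\tilde u_j^2;|\tilde u|\le\delta]\gtrsim t_j^{\mu-2}\,\mathbb E[X^2;|X|\le t_0t_j]\gtrsim1.$$

Lemma B.2 gives $H+\lambda\succeq c(L+\lambda)$ w.h.p. The sequence $j^{\alpha\mu}L_j$ is nonincreasing, so Lemma A.1 yields
$$\mathscr P(r)\prec\sum_j\frac{\lambda g_j^2}{L_j+\lambda}\le\sum_{j\le n}j^{-1-\rho}(j/n)^{\alpha\mu}+\sum_{j>n}j^{-1-\rho}\prec n^{-\rho}.$$
The last step uses $\rho\le\alpha\mu$. Let $\varepsilon\downarrow0$. ∎

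## F Compute-optimal curves

*Proof of Corollary 3.1.* In (4), taking $r>d^{2\alpha}$ gains nothing. So let $r=k^{2\alpha}$ with $k\le d$.

If $\beta\le1/2$, the loss is $k^{-\rho}$. The cheapest choice is $d=k$, which gives $\mathfrak f=k^{2\alpha+1}$.

If $\beta>1/2$, then $\tau>2\alpha$. Substituting $d=\mathfrak fk^{-2\alpha}$, the loss is
$$k^{-\tau}+\mathfrak f^{-2m}k^{2m(1+2\alpha)-2\alpha}.$$
The first term decreases in $k$ and the second increases. They balance at $k^{\tau-2\alpha+2m(1+2\alpha)}=\mathfrak f^{2m}$, where $d=k^{1+(\tau-2\alpha)/(2m)}\ge k$. This gives the stated $\eta$ and $\xi$. By Theorems 2.1 and 2.2, the best admissible exponents are those with $m=m^\star$.

For normalized features, reaching loss $k^{-\rho}$ requires $d\ge k$ and costs
$$\mathfrak f=\max\{k^{\alpha\mu}d,\ k^{2\alpha}d^{2-2/\mu}\}.$$
The second term dominates for $k\le d\le k^{\alpha\mu}$, and the cost increases in $d$ beyond that range. So $d=k$ is optimal when $\mu\ge1$, giving $\mathfrak f=k^{2\alpha+2-2/\mu}$. When $\mu\le1$, $d=k^{\alpha\mu}$ is optimal, giving $\mathfrak f=k^{2\alpha\mu}$. At $\mu=1$ the whole interval is optimal. ∎
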